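# Perpetual drift of particle-based recursive maximum likelihood, with application to mapping without anchored landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive maximum likelihood (RML) with a particle estimate of the tangent filter is usually viewed as a noisy gradient ascent. For smooth, strongly mixing, well-specified state-space models we compute the $1/N$ term of the mean field of the $N$-particle algorithm. It is a gradient plus an explicit tangent filter term, whatever the number of backward draws. We then consider models that are invariant under a group of Euclidean motions, acting freely at the true parameter, with Fisher information nondegenerate across the true orbit. On runs that stay near this orbit, exact RML converges. For all large $N$, particle RML converges modulo the group and travels along an orbit at a constant velocity per unit of accumulated step size. In a localisation and mapping model on a circular track this velocity is generically nonzero, so the estimated map goes round the track infinitely often. For a single landmark we find the exact amount of anchoring information that stops the motion.

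## 1. Introduction

A *state-space model* consists of a hidden Markov chain $\{X_t\}$ and noisy observations $\{Y_t\}$, with a law that depends on a parameter $\theta$. When the data arrive as a stream, $\theta$ is often learned by *recursive maximum likelihood* (RML). Each new observation moves the estimate a small step along the gradient of its predictive log-density. This gradient involves the predictor and its derivative with respect to $\theta$, the *tangent filter*. In nonlinear models both are usually approximated by particles.

Olsson and Westerborn Alenlöv [19] showed how to do this at a cost linear in the number $N$ of particles, using the *particle-based, rapid incremental smoother* (PaRIS) of [18]. They applied the resulting *PaRISian RML* to *simultaneous localisation and mapping* (SLAM), where $\theta$ is a map of landmarks. A rigid motion of the map and the robot leaves the law of the data unchanged, and they removed this ambiguity by treating two landmarks as known.

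What happens if no landmark is anchored? Gradient ascent on an invariant function has no reason to move along an orbit. One would therefore expect the map to settle in some arbitrary position. We prove that, near the true orbit, this is correct for exact RML and can be false for PaRISian RML, however large $N$ is. The particle approximation turns the gradient into a vector field with circulation, and the circulation keeps the map moving.

### 1.1. Previous work

For hidden Markov models with finitely many states, exact RML was analysed by Le Gland and Mevel [12]. Tadić [20] proved convergence to a single point for analytic models of this kind, even when the maxima are not isolated.

Del Moral, Doucet and Singh [6] established time-uniform error bounds for the quadratic-cost tangent filter estimator, which is the Rao-Blackwellisation of the PaRIS estimator. The closest results to ours are those of Tadić and Doucet for that estimator. They bound its bias by $O(1/N)$ [21], and show that bounded runs of the associated RML approach a neighbourhood of the stationary points that shrinks as $N$ grows [22]. These results leave open whether the estimates come to rest. The convergence of PaRISian RML is posed as a problem in [19].

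Related effects are known elsewhere.

- Variational sequential Monte Carlo methods usually omit part of the gradient of the expected particle log-likelihood [15, 17].
- For independent latent variables, an exact gradient of that objective gives the score of the sampling density the weight $-\log(1-w)$ in place of the normalised weight $w$ [16, 14]. The quadratic term of this logarithm is the static analogue of the term $\alpha$ below.
- Stochastic gradient descent drifts along manifolds of optima [13]. That effect is of second order in the step size, whereas ours is of first order and survives square-summable steps.
- Steady motion along a group orbit is known in equivariant dynamics as a *relative equilibrium* [11].

Our proofs use the Poisson equation method [2] and the forgetting theorem for particle filters of Karjalainen, Lee, Singh and Vihola [10].

### 1.2. Our contribution

Throughout, the model is smooth, strongly mixing and well specified. We first show that the mean increment of PaRISian RML is
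$$
\lambda_N=\nabla\Big(\ell-\frac{\chi}{2N}\Big)-\frac{\alpha}{2N}+O(N^{-3/2}).
$$
Here $\ell$ is the log-likelihood rate, $\chi$ is a mean chi-square divergence, and $\alpha$ is the mean of the tangent filter applied to a squared likelihood ratio. For fixed $N\ge3$ the field $\lambda_N$ need have no gradient structure at all: every vector field that is bounded together with its derivatives occurs in some model.

We then turn to models with a symmetry group, and to runs that stay near a free, nondegenerate orbit of true parameters. For large $N$ the estimate converges modulo the group. It moves along the group with a velocity given, to first order, by the tangential part of $-\alpha/(2N)$. Exact RML converges in the same setting. When the group is trivial, we obtain local convergence of PaRISian RML to a point.

Finally, we compute the velocity for weak sensors in a SLAM model on a circle, and deduce that it is nonzero for generic values of the model constants. A one-landmark variant shows that convergence can also fail in identifiable analytic models with positive Fisher information. The neighbourhood statements of [22] therefore cannot in general be strengthened to convergence.

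### 1.3. Outline

Section 2 introduces the model and the algorithms. Section 3 contains the general results, and Section 4 applies them to SLAM. Section 5 concludes. The proofs are in Appendix A, and Appendix B collects the forgetting properties of the exact model.

## 2. Preliminaries

### 2.1. General state-space models

Let $\mathsf X$ and $\mathsf Y$ be Polish spaces with $\sigma$-finite measures $\mu$ and $\nu$. For $\theta\in\mathbb R^d$, the hidden chain has a kernel $\mathbf Q_\theta$ with positive $\mu$-density $q_\theta$, and the emission kernel has a positive $\nu$-density $g_\theta$. The symbol $\nabla$ denotes differentiation in $\theta$. We write $\pi f=\int f\,d\pi$ and $\operatorname{osc}f=\sup_{x,x'}|f(x)-f(x')|$.

**Assumption 1.**

1. There is $\rho>1$ such that $q_\theta(x,x')\le\rho\,q_\theta(\tilde x,x')$ and $g_\theta(x,y)\le\rho\,g_\theta(\tilde x,y)$ for all values of the arguments.
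2. The functions $\log q_\theta$ and $\log g_\theta$ are infinitely differentiable in $\theta$. Each derivative of positive order is bounded uniformly in all arguments, including $\theta$.
3. The process $\{(X_t,Y_t)\}_{t\in\mathbb Z}$ is the stationary process of the model at a parameter $\theta_*$.

This is a ratio form of the strong mixing condition in [6, 19]. Fix $x_\circ\in\mathsf X$. On a unit ball of parameters, we may take as reference measures the transition and emission laws from $x_\circ$ at the centre of the ball. The densities are then bounded away from zero and infinity, by constants that do not depend on the ball. We call this the *local form* of the model.

Put $g_{t;\theta}=g_\theta(\cdot,Y_t)$ and
$$
\mathbf L_{t;\theta}f=g_{t;\theta}\,\mathbf Q_\theta f,\qquad
\tilde h_{t;\theta}(x,x')=\nabla\log g_{t;\theta}(x)+\nabla\log q_\theta(x,x').
$$
We omit $\theta$ when it is clear from the context. With $L_\theta$ denoting the likelihood, the *contrast* and the *Fisher information* are
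$$
\ell(\theta)=\lim_{n\to\infty}\frac1n\,\mathbb E\log\frac{L_\theta(Y_{0:n-1})}{L_{\theta_*}(Y_{0:n-1})},
\qquad
\mathcal I=-\nabla^2\ell(\theta_*).
$$
Lemma 9 gives the existence and smoothness of all the limits in this section.

### 2.2. Tangent filters and backward functions

Let $\pi_{t;\theta}$ be the predictor of $X_t$, computed under $\theta$ from the infinite past $Y_{-\infty:t-1}$. The tangent filter is $\eta_{t;\theta}=\nabla\pi_{t;\theta}$. The normalised *backward function*
$$
\beta_{t;\theta}(x)=\lim_{n\to\infty}\frac{\mathbf L_{t;\theta}\cdots\mathbf L_{n;\theta}1(x)}{\mathbf L_{t;\theta}\cdots\mathbf L_{n;\theta}1(x_\circ)}
$$
satisfies
$$
\mathbf L_{t;\theta}\beta_{t+1;\theta}=c_{t;\theta}\,\beta_{t;\theta}, \tag{2.1}
$$
where $c_{t;\theta}>0$ is a function of $Y_{t:\infty}$. The ratio $G_{t;\theta}=\beta_{t;\theta}/\pi_{t;\theta}\beta_{t;\theta}$ is the density of the marginal smoothing distribution with respect to the predictor. Define
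$$
\chi(\theta)=\mathbb E\big[\pi_{0;\theta}(G_{0;\theta}^2)\big]-1,
\qquad
\alpha(\theta)=\mathbb E\big[\eta_{0;\theta}(G_{0;\theta}^2)\big]. \tag{2.2}
$$
The scalar $\chi$ is familiar from the variance of the particle log-likelihood [3]. The vector $\alpha$ is our main object.

Predictors and tangent filters can be propagated jointly. For a probability measure $\pi$ and a bounded function $T:\mathsf X\to\mathbb R^d$, define $(\pi^+,T^+)=\Phi_{t;\theta}(\pi,T)$ by
$$
\pi^+f=\frac{\pi\mathbf L_tf}{\pi g_t},\qquad
T^+(x')=\frac{\int\pi(dx)\,g_t(x)q(x,x')\{T(x)+\tilde h_t(x,x')\}}{\int\pi(dx)\,g_t(x)q(x,x')}. \tag{2.3}
$$
The tangent filter associated with a pair $(\pi,T)$ is $f\mapsto\pi\{(T-\pi T)f\}$. For a positive function $f=f_\theta$, put
$$
D_\theta(\pi,T;f)=\frac{\pi(Tf_\theta+\nabla f_\theta)}{\pi f_\theta}-\pi T .
$$

### 2.3. Exact and PaRISian RML

Both algorithms start from a fixed $\theta_0$ and a fixed initial density on $\mathsf X$.

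**Assumption 2.** The step sizes $\gamma_t$ are positive and nonincreasing, $\Gamma_t:=\sum_{j=1}^t\gamma_j\to\infty$, and $\bar\gamma^2:=\sum_t\gamma_t^2<\infty$.

*Exact RML* starts from $T_0=0$ and iterates
$$
(\check\pi_{t+1},T_{t+1})=\Phi_{t;\theta_t}(\check\pi_t,T_t),\qquad
\theta_{t+1}=\theta_t+\gamma_{t+1}D_{\theta_t}(\check\pi_{t+1},T_{t+1};g_{t+1}).
$$

*PaRISian RML* [19, Section 4.2] propagates $N\ge2$ particles $\xi_t^i$ with statistics $\tau_t^i$, starting from $\tau_0^i=0$. It has a precision parameter $\tilde N\ge2$. Let $w_t^i(\theta)\propto g_{t;\theta}(\xi_t^i)$ be the normalised weights. One iteration has three steps.

1. Draw $\xi_{t+1}^1,\dots,\xi_{t+1}^N$ independently from $\sum_jw_t^j(\theta_t)\mathbf Q_{\theta_t}(\xi_t^j,\cdot)$.
2. For each $i$, draw $\tilde N$ independent indices $j$ with probabilities $\Lambda^{ij}\propto w_t^j(\theta_t)q_{\theta_t}(\xi_t^j,\xi_{t+1}^i)$. Let $\tau_{t+1}^i$ be the average of $\tau_t^j+\tilde h_{t;\theta_t}(\xi_t^j,\xi_{t+1}^i)$ over these draws.
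3. Set $\theta_{t+1}=\theta_t+\gamma_{t+1}\hat\zeta_{t+1}$, where
$$
\hat\zeta_{t+1}=\sum_iw_{t+1}^i(\theta_t)\Big\{\nabla\log g_{t+1;\theta_t}(\xi_{t+1}^i)+\tau_{t+1}^i-\frac1N\sum_j\tau_{t+1}^j\Big\}. \tag{2.4}
$$

We also allow $\tilde N=\infty$, meaning that the average in step 2 is replaced by its expectation. This is the Rao-Blackwellised algorithm of [6].

## 3. Drift of PaRISian RML: main results

### 3.1. Results on the mean field

Run the algorithm with the parameter frozen at $\theta$, and define the *mean field*
$$
\lambda_N(\theta)=\lim_{t\to\infty}\mathbb E\,\hat\zeta_t .
$$

**Theorem 1.** *Let Assumption 1 hold. For every $N\ge2$, the mean field exists, is bounded with a bounded continuous Jacobian, and depends neither on $\tilde N$ nor on the initial distribution. As $N\to\infty$, uniformly on compact sets,*
$$
\lambda_N=\nabla\ell-\frac{\nabla\chi+\alpha}{2N}+O(N^{-3/2}),
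\qquad
\nabla\lambda_N\to\nabla^2\ell . \tag{3.1}
$$

The term $\nabla\chi$ only modifies the objective. The term $\alpha$ need not derive from any objective. For fixed $N$ the departure from a gradient field is unrestricted.

**Theorem 2.** *Let $N\ge3$, and let $V:\mathbb R^d\to\mathbb R^d$ be smooth and bounded together with each of its derivatives. There is a model satisfying Assumption 1 in which the stationary law of the observations does not depend on $\theta$, and $\lambda_N=V$.*

The model in Theorem 2 depends on $N$ and is built for the purpose. In what follows the model is fixed.

### 3.2. Results on long-term behaviour

**Assumption 3.** A closed group $\mathbb A$ of Euclidean motions of $\mathbb R^d$ also acts on $\mathsf X$, by measurable maps preserving $\mu$, and the following hold.

1. For all $a\in\mathbb A$, we have $q_{a\theta}(ax,ax')=q_\theta(x,x')$ and $g_{a\theta}(ax,y)=g_\theta(x,y)$.
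2. Only the identity fixes $\theta_*$.
3. The kernel of $\mathcal I$ equals the tangent space $\mathsf T$ of the orbit $\mathcal O=\mathbb A\theta_*$ at $\theta_*$.

Invariance already forces $\mathsf T\subseteq\ker\mathcal I$, so the last condition says that the symmetry is the only degeneracy. The group may be trivial, noncompact or noncommutative.

Let $P$ be the orthogonal projection onto $\mathsf T$. By the tube theorem [7, Section 2.4], every $\theta$ within a small fixed distance of $\mathcal O$ can be written uniquely as $\theta=as$, where
$$
a\in\mathbb A,\qquad s\in\theta_*+\mathsf T^\perp,\qquad |s-\theta_*|=\operatorname{dist}(\theta,\mathcal O).
$$
The *position* $a$ and the *shape* $s$ depend smoothly on $\theta$. We write $\theta_t=a_ts_t$ and consider the event
$$
\mathcal E_r=\Big\{\limsup_{t\to\infty}\operatorname{dist}(\theta_t,\mathcal O)<r\Big\}.
$$

**Theorem 3.** *Let Assumptions 1–3 hold. There are $r>0$ and $N_0$, depending only on the model, with the following property. For every $N\ge N_0$ there are a shape $s^N=\theta_*+O(1/N)$ and an element $\omega_N$ of the Lie algebra of $\mathbb A$, both independent of $\tilde N$ and of the step sizes, such that*
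$$
\frac{d}{du}\exp(u\omega_N)s^N\Big|_{u=0}=-\frac{P\alpha(\theta_*)}{2N}+O(N^{-3/2}). \tag{3.2}
$$
*For every $\tilde N\in\{2,3,\dots,\infty\}$, PaRISian RML satisfies the following almost surely on $\mathcal E_r$.*

1. *The shape converges: $s_t\to s^N$.*
2. *The motion is asymptotically steady: for every $K>0$, as $t\to\infty$,*
$$
\max_{n:\ 0\le\Gamma_n-\Gamma_t\le K}\big|\theta_n-a_t\exp\{(\Gamma_n-\Gamma_t)\omega_N\}s^N\big|\to0 .
$$
*In particular, $\theta_t$ does not converge if $\omega_N\ne0$.*
3. *Let $\psi:\mathbb A\to\mathbb R/2\pi\mathbb Z$ be a continuous homomorphism, such as an angle of rotation. If $\psi_t$ is a real lift of $\psi(a_t)$ with increments in $(-\pi,\pi]$, then $\psi_t/\Gamma_t\to d\psi(\omega_N)$.*

*If $\operatorname{dist}(\theta_0,\mathcal O)\le r/4$, then $\mathbb P(\mathcal E_r)\to1$ as $\bar\gamma\to0$, for fixed $N$ and $\tilde N$.*

Thus, if $P\alpha(\theta_*)\neq0$, convergence fails for every sufficiently large $N$. More particles slow the motion, and more backward draws leave its velocity unchanged. If $\mathbb A$ is trivial, the theorem says that $\theta_t\to s^N$ on $\mathcal E_r$.

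The motion is caused entirely by the particle approximation.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $r$ be as in Theorem 3. Almost surely on $\mathcal E_r$, exact RML converges to a point of $\mathcal O$. The last assertion of Theorem 3 also holds for exact RML.*

## 4. Application to simultaneous localisation and mapping

### 4.1. An unanchored map on a circular track

A robot moves on $\mathsf X=\mathbb R/2\pi\mathbb Z$ with commanded step $u$:
$$
X_{t+1}=X_t+u+\sigma U_{t+1}\pmod{2\pi},
$$
where $\sigma>0$ and the $U_t$ are independent standard Gaussian variables. There are $L\ge1$ landmarks, at angles $\theta=(\theta^1,\dots,\theta^L)\in\mathbb R^L$. For each landmark a proximity sensor reports $Y_t^l=\pm1$. Given $X_t$, the reports are independent, with
$$
\mathbb P(Y_t^l=y\mid X_t)=\tfrac12\{1+\varepsilon y\cos(X_t-\theta^l)\},\qquad 0<\varepsilon<1 .
$$
Assumption 1 holds with $\mu$ the uniform distribution. The model is invariant under $(x,\theta)\mapsto(x+a,\theta+a\mathbf 1)$ for $a\in\mathbb R$, where $\mathbf 1=(1,\dots,1)$.

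**Theorem 5.** *Let Assumption 2 hold, and suppose that $\sin2u\ne0$ and $m:=\sum_le^{2\mathrm i\theta_*^l}\ne0$. Then Assumption 3 holds. For all large $N$ and every $\tilde N$, almost surely on $\mathcal E_r$, the differences $\theta_t^l-\theta_t^k$ produced by PaRISian RML converge, and*
$$
\frac{\theta_t^l}{\Gamma_t}\to\omega_N=\frac{\omega(\varepsilon)}N+O(N^{-3/2}),\qquad l=1,\dots,L .
$$
*The function $\omega$ is real-analytic on $(-1,1)$, and*
$$
\omega(\varepsilon)=-\frac{\varepsilon^4|m|^2}{16L}\,\frac{\sinh(\sigma^2)\,\sin2u}{\{\cosh(\sigma^2)-\cos2u\}^2}+O(\varepsilon^5). \tag{4.1}
$$
*In particular, $\omega(\varepsilon)\ne0$ for all $\varepsilon$ outside a discrete subset of $(0,1)$.*

The motion noise and the sensor are both symmetric, so the direction of travel is what breaks the mirror symmetry. For weak sensors and $0<u<\pi/2$, the map slides against the direction of the robot. With steps proportional to $t^{-0.6}$, the schedule of the stochastic volatility experiment in [19], the number of revolutions grows like $t^{0.4}/N$.

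Fixing one landmark at its true position gives a submodel with nonsingular Fisher information. Theorem 3 with the trivial group then gives local convergence for large $N$. Anchoring therefore decides whether the algorithm converges, as well as fixing the coordinates.

### 4.2. Weak anchoring

Take $L=1$. By invariance, $\lambda_N$ is a constant $\omega_N$ for every $N\ge2$. Now add to each observation an independent direct reading $Y_t^0$ of the landmark, with density proportional to $\exp\{k\cos(y-\theta)\}$, where $k>0$. The enlarged model is analytic and identifiable modulo $2\pi$. Its Fisher information is
$$
\kappa=k\,\mathbb E\cos(Y_0^0-\theta_*)>0,
$$
which tends to zero with $k$.

**Corollary 6.** *Let Assumption 2 hold in the enlarged model. For every $N\ge2$, every $\tilde N$ and every $\theta_0$, PaRISian RML satisfies the following almost surely.*

1. *If $\kappa<|\omega_N|$, then $\theta_t/\Gamma_t\to\operatorname{sgn}(\omega_N)\sqrt{\omega_N^2-\kappa^2}$.*
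2. *If $\kappa>|\omega_N|$, then $\theta_t$ converges to a solution of $\sin(\theta-\theta_*)=\omega_N/\kappa$.*

*Exact RML converges almost surely for every $\kappa>0$.*

The limiting dynamics is Adler's equation for a locked oscillator [1]. If $\omega(\varepsilon)\ne0$, the critical information is asymptotic to $|\omega(\varepsilon)|/N$. The extra reading does not affect the particle weights, so the constant $\rho$ is the same on both sides of the threshold.

## 5. Conclusion

The $O(1/N)$ bias of particle-based RML contains a tangent filter term that need not be a gradient. At a nondegenerate maximum this term only displaces the limit. Along a symmetry nothing opposes it, and its effect accumulates for as long as the algorithm learns.

Theorems 3–5 concern runs near the true orbit, and all our results use strong mixing. Assumption 3 admits the group of rigid motions of the plane. However, the Gaussian planar model simulated in [19] does not satisfy Assumption 1, and we prove nothing about that model. It would be useful to extend (3.2) to it.

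## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. We use two known facts about the particle filter with a frozen parameter and given observations. Both apply through the local form of the model.

**(F1)** ([5, Theorem 7.4.4] and [6, Theorem 3.1].) Let $\tilde N=\infty$ and $|f|\le1$. The particle predictor and the particle tangent filter, applied to $f$, have mean absolute errors at most $CN^{-1/2}$. The constant is uniform in $t$, in $f$, in the observations and in $\theta$ in a compact set.

**(F2)** ([10, Theorem 3.1].) For $N\ge2$, the $n$-step transition kernels of the particle cloud have Dobrushin coefficients at most $Ce^{-cn/\log N}$, with constants depending only on $\rho$.

The backward kernel in (2.3) dominates $\rho^{-1}$ times a probability measure that does not depend on $x'$. Hence
$$
\operatorname{osc}T^+\le(1-\rho^{-1})\operatorname{osc}T+C . \tag{A.1}
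$$
Also, (2.3) gives
$$
\pi^+(T^+f+\nabla f)=\frac{\pi\{T\,\mathbf L_tf+\nabla(\mathbf L_tf)\}}{\pi g_t}.
$$
Apply this with $f=1$ and with $f=\beta_{t+1}$, and use (2.1). This yields the identity on which the analysis rests:
$$
D(\pi,T;g_t)=\nabla\log c_t+D(\pi,T;\beta_t)-D(\pi^+,T^+;\beta_{t+1}). \tag{A.2}
$$

### A.1. Proof of Theorem 1

The assertions for fixed $N$ follow from Lemma 7 below. To prove the expansion we may therefore take $\tilde N=\infty$.

Freeze $\theta$ and condition on all the observations. Let $\pi_t^N$ be the empirical measure of the particles. Then $\tau_t^i=T_t^N(\xi_t^i)$, where
$$
(\bar\pi_{t+1},T_{t+1}^N)=\Phi_t(\pi_t^N,T_t^N),
$$
and the particles at time $t+1$ are independent draws from $\bar\pi_{t+1}$. By (A.1), $\operatorname{osc}T_t^N\le C$.

Since $\hat\zeta_t=D(\pi_t^N,T_t^N;g_t)$, summing (A.2) gives
$$
\sum_{t=1}^n\hat\zeta_t=\sum_{t=1}^n\nabla\log c_t+\sum_{t=1}^n\Delta_t+O(1), \tag{A.3}
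$$
where $\Delta_t=D(\pi_t^N,T_t^N;\beta_t)-D(\bar\pi_t,T_t^N;\beta_t)$.

Put $G=\beta_t/\bar\pi_t\beta_t$. Let $z$ be $T_t^N+\nabla\log\beta_t$, centred so that $\bar\pi_t(Gz)=0$. The functions $z$, $G$ and $1/G$ are uniformly bounded, and
$$
\Delta_t=\frac{\pi_t^N(Gz)}{\pi_t^NG}-(\pi_t^N-\bar\pi_t)T_t^N .
$$
Given the past, the last term has mean zero. The quantities $\pi_t^N(Gz)$ and $\pi_t^NG-1$ are averages of $N$ bounded, centred, independent variables. Expanding $1/x=1-(x-1)+O((x-1)^2)$, we obtain
$$
\mathbb E[\Delta_t\mid\text{past}]=-\frac1N\bar\pi_t(G^2z)+O(N^{-3/2}). \tag{A.4}
$$

Let $\bar\eta_t$ be the tangent filter associated with $(\bar\pi_t,T_t^N)$. Then $\bar\pi_t(G^2z)=\Psi_t(\bar\pi_t,\bar\eta_t)$, where
$$
\Psi_t(\pi,\eta)=\frac{\eta(\beta_t^2)+\pi(\beta_t\nabla\beta_t)}{(\pi\beta_t)^2}-\frac{\pi(\beta_t^2)\{\eta\beta_t+\pi\nabla\beta_t\}}{(\pi\beta_t)^3}.
$$
The conditional expectations of the particle predictor and tangent filter at time $t$ are $\bar\pi_t$ and $(1-1/N)\bar\eta_t$. By (F1) and Jensen's inequality, we may replace $(\bar\pi_t,\bar\eta_t)$ in $\Psi_t$ by the exact predictor and tangent filter, with mean error $O(N^{-1/2})$. By Lemma 9, we may then replace these by their stationary versions, with an error that vanishes as $t\to\infty$.

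Differentiating $\pi_t(G_t^2)=\pi_t(\beta_t^2)/(\pi_t\beta_t)^2$ shows that
$$
\Psi_t(\pi_t,\eta_t)=\tfrac12\nabla\{\pi_t(G_t^2)\}+\tfrac12\eta_t(G_t^2).
$$
Take expectations in (A.3), divide by $n$ and let $n\to\infty$. Since $\mathbb E\nabla\log c_t=\nabla\ell$, this proves the first part of (3.1).

For the second part, put $e_N=\lambda_N-\nabla\ell$. It is locally $O(1/N)$, and by Lemma 7 its third derivatives are $O(N^{3/2}\log^3N)$. A central difference with step $\delta$ gives
$$
|\nabla e_N|\le\frac C{N\delta}+C\delta^2N^{3/2}\log^3N .
$$
With $\delta=N^{-5/6}$, the right-hand side tends to zero. ∎

It remains to establish the lemma used above. For a frozen $\theta$, let $Z_t=(X_t,Y_t,\xi_t^{1:N})$. Let $\mathbf M_\theta$ be its transition kernel, and let $\mathbf P_\theta$ be that of $(Z_t,\tau_t)$. Let $\mathcal B$ be the Banach space of functions
$$
F(z,\tau)=A(z)+\sum_iB_i(z)\tau^i,\qquad A(z)\in\mathbb R^d,\quad B_i(z)\in\mathbb R,\quad\sum_iB_i(z)=0,
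$$
with norm $\|F\|=\sup|A|+\sup_z\sum_i|B_i(z)|$. Note that
$$
|F(z,\tau)|\le\|F\|(1+\operatorname{osc}\tau),\qquad \operatorname{osc}\tau=\max_{i,j}|\tau^i-\tau^j| .
$$
By (2.4), $\hat\zeta_{t+1}=H_{\theta_t}(Z_{t+1},\tau_{t+1})$, where $H_\theta$ and its $\theta$-derivatives are bounded in $\mathcal B$ uniformly in $N$ and $\theta$.

**Lemma 7.** *Let Assumption 1 hold. The kernel $\mathbf P_\theta$ maps $\mathcal B$ into itself, and its action on $\mathcal B$ does not depend on $\tilde N$. There is a projection $\Pi_\theta$ onto the constants such that, uniformly in $\theta$ and $N\ge2$,*
$$
\sum_{n\ge0}\|\mathbf P_\theta^n-\Pi_\theta\|\le C\log N,\qquad
\|\nabla^k\Pi_\theta\|\le C(\sqrt N\log N)^k\quad(0\le k\le3).
$$
*In particular, $\lambda_N(\theta)=\Pi_\theta H_\theta$. For fixed $N$, both $\mathbf P_\theta$ and $\mathbf R_\theta=\sum_{n\ge0}(\mathbf P_\theta^n-\Pi_\theta)$ are bounded and Lipschitz in $\theta$.*

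*Proof.* Averaging over the backward draws gives
$$
\mathbf P_\theta F(z,\tau)=\int\mathbf M_\theta(z,dz')\Big[A(z')+\sum_{i,j}B_i(z')\Lambda^{ij}\{\tau^j+\tilde h(\xi^j,\xi'^i)\}\Big], \tag{A.5}
$$
which proves the first assertions.

Let $(A_n,B_n)$ be the coefficients of $\mathbf P_\theta^nF$, and put $\varrho=1-\rho^{-1}$. Since $\Lambda^{ij}\ge\rho^{-1}w^j$, the matrix $\Lambda$ contracts zero-sum row vectors in $\ell^1$ by the factor $\varrho$. Therefore
$$
\|B_n\|\le\varrho^n\|F\|,\qquad A_{n+1}=\mathbf M_\theta A_n+E_n,\qquad\sup|E_n|\le C\varrho^n\|F\| .
$$

Two copies of $(X_t,Y_t)$ can be coupled to agree from time $\lceil n/2\rceil$ on, except with probability at most $\varrho^{n/2}$. Applying (F2) to the remaining steps shows that $\mathbf M_\theta^n$ has Dobrushin coefficient at most $Ce^{-cn/\log N}$. Let $m_\theta$ be the invariant law of $\mathbf M_\theta$, and set
$$
\Pi_\theta F=m_\theta A+\sum_nm_\theta E_n .
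$$
Since $A_n=\mathbf M_\theta^nA+\sum_{k<n}\mathbf M_\theta^{n-1-k}E_k$, the first bound follows, and $\|\Pi_\theta\|\le C$.

Under $\mathbf M_\theta$, the new particles have density $\prod_ip_\theta(\xi'^i)$, where $p_\theta=\sum_jw^j(\theta)q_\theta(\xi^j,\cdot)$. The derivatives of $\log p_\theta$ and of $\log\Lambda^{ij}$ are bounded uniformly in $N$. Fix a direction of differentiation $\partial$, and put $S_k=\sum_i\partial^k\log p_\theta(\xi'^i)$. The first three derivatives of the product density, divided by that density, are
$$
S_1,\qquad S_1^2+S_2,\qquad S_1^3+3S_1S_2+S_3 .
$$
Here $S_1$ is a sum of bounded, centred, independent variables, and $|S_k|\le CN$. So (A.5) is smooth in operator norm, with $\|\nabla^k\mathbf P_\theta\|\le CN^{k/2}$ for $k\le3$.

Finally, $(I-\mathbf P_\theta)\mathbf R_\theta=\mathbf R_\theta(I-\mathbf P_\theta)=I-\Pi_\theta$. This gives
$$
\Pi_\theta-\Pi_\vartheta=\Pi_\theta(\mathbf P_\theta-\mathbf P_\vartheta)\mathbf R_\vartheta,
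$$
$$
\mathbf R_\theta-\mathbf R_\vartheta=\mathbf R_\theta(\mathbf P_\theta-\mathbf P_\vartheta)\mathbf R_\vartheta-(\Pi_\theta-\Pi_\vartheta)\mathbf R_\vartheta .
$$
These identities prove the Lipschitz property. For $\theta$ near $\vartheta$, the first one gives
$$
\Pi_\theta=\Pi_\vartheta\{I-(\mathbf P_\theta-\mathbf P_\vartheta)\mathbf R_\vartheta\}^{-1}.
$$
Differentiating at $\theta=\vartheta$ yields the remaining bounds. ∎

### A.2. Proof of Theorem 2

We use independent hidden states, so that $q_\theta(x,x')=q_\theta(x')$. All rows of $\Lambda$ are then equal, and (2.4) gives
$$
\lambda_N(\theta)=\mathbb E\sum_iw^i\,\nabla\log\{q_\theta(\xi^i)g_\theta(\xi^i,Y)\}, \tag{A.6}
$$
where the $\xi^i$ are independent draws from $q_\theta$, independent of $Y$.

*One channel.* Let $f$ be the standard Cauchy density. Let $h\not\equiv0$ be smooth, with compact support in $(0,\infty)$ and $\int hf=0$. Then
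$$
\int hh'f=-\tfrac12\int h^2f'>0 .
$$
For small $\varepsilon>0$ and $y=\pm1$, put $e(v,y)=\frac12\{1+\varepsilon yh(v)\}$.

A *channel* with location $\phi(\theta)$ and inverse scale $p(\theta)>0$ has state density $pf(v)$ and emission probability $e(v,y)$, where $v=p(x-\phi)$. Its output is uniform on $\{\pm1\}$ for every $\theta$. At fixed $x$ we have $\nabla v=-p\nabla\phi+v\nabla\log p$. The standardised particles $v^i$ have law $f$ for every $\theta$. Hence (A.6) equals
$$
A\,p\nabla\phi+B\,\nabla\log p,
$$
where $A$ and $B$ do not depend on $\theta$, $\phi$ or $p$, and
$$
A=-\mathbb E\sum_iw^i\,\partial_v\log(fe)(v^i,Y).
$$

Integrate by parts in $v^i$, using $\partial w^i/\partial v^i=w^i(1-w^i)\,\partial_v\log e(v^i,Y)$. Expanding the result in $\varepsilon$ gives
$$
A=-\mathbb E\sum_i(w^i)^2\,\partial_v\log e(v^i,Y)=-\frac{\varepsilon^2}N\Big(1-\frac2N\Big)\int hh'f+O(\varepsilon^3).
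$$
Since $N\ge3$, we can fix $\varepsilon$ so that $A\ne0$.

*Combining channels.* Let the state consist of $d+1$ independent channels, numbered $0,\dots,d$. An observation consists of a uniformly chosen index and the output of that channel. The weights depend only on the chosen channel, so the scores of the others have mean zero in (A.6). Thus $\lambda_N$ is the average of the $d+1$ channel fields.

For $j=1,\dots,d$, take
$$
\phi_j=\theta^j,\qquad p_j=K+(d+1)V_j(\theta)/A,
$$
with the constant $K$ so large that $p_j\ge1$. For the remaining channel, take
$$
p_0=1,\qquad\phi_0=-K\sum_j\theta^j-\frac BA\sum_j\log p_j .
$$
The average of the fields is then $V$.

Repeated applications of $\partial_v$ and $v\partial_v$ to $\log f$ and $\log e$ give bounded functions. The $p_j$ are bounded, and all derivatives of the $p_j$ and $\phi_j$ are bounded. So Assumption 1 holds. ∎

### A.3. Proof of Theorem 3

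*Equivariance.* With the same observations, the frozen particle system at $a\theta$ has the law of the image under $a$ of the system at $\theta$, provided the initial distribution is transported too. The scores are multiplied by the orthogonal matrix $Da$. Since $\lambda_N$ does not depend on the initial distribution,
$$
\lambda_N(a\theta)=Da\,\lambda_N(\theta).
$$
In the same way, $\ell$ and $\chi$ are invariant. In particular, $P\nabla\chi(\theta_*)=0$. Write $\lambda_\infty=\nabla\ell$.

*The limiting shape.* Let $S(\theta)$ denote the shape of $\theta$. Choose $r$ so small that $S$ is smooth within distance $5r$ of $\mathcal O$. It is invariant, so its derivatives are bounded within distance $4r$. Moreover, $DS(\theta_*)=I-P$.

On the ball $\mathsf S$ of radius $4r$ about $\theta_*$ in $\theta_*+\mathsf T^\perp$, define $f_N(s)=DS(s)\lambda_N(s)$. Equivariance gives
$$
DS(\theta)\lambda_N(\theta)=f_N(S(\theta)).
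$$
We have $f_\infty(\theta_*)=0$ and $Df_\infty(\theta_*)=-\mathcal I|_{\mathsf T^\perp}$, which is negative definite. After decreasing $r$, Theorem 1 shows that for all large $N$, and for $N=\infty$,
$$
\langle f_N(s)-f_N(s'),s-s'\rangle\le-c|s-s'|^2,\qquad s,s'\in\mathsf S . \tag{A.7}
$$
Also $f_N(\theta_*)=O(1/N)$. Hence $f_N$ points inwards on a sphere of radius $C/N$ about $\theta_*$. It therefore has a zero $s^N=\theta_*+O(1/N)$, which is unique by (A.7). Choose $N_0$ so that $|s^N-\theta_*|\le r/8$ for $N\ge N_0$.

*The velocity.* The vector $v_N=\lambda_N(s^N)$ lies in $\ker DS(s^N)$, which is the tangent space of the orbit of $s^N$. So $v_N$ equals the left-hand side of (3.2) for a unique $\omega_N$. By (3.1),
$$
v_N=-\mathcal I(s^N-\theta_*)-\frac{(\nabla\chi+\alpha)(\theta_*)}{2N}+O(N^{-3/2}).
$$
Since $P\mathcal I=0$ and $P\nabla\chi(\theta_*)=0$, we get
$$
Pv_N=-\frac{P\alpha(\theta_*)}{2N}+O(N^{-3/2}).
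$$
The normal part is $(I-P)v_N=\{DS(\theta_*)-DS(s^N)\}v_N=O(N^{-2})$. This proves (3.2).

*Convergence of the shape.* Let $h$ be smooth and nondecreasing, with $h(x)=x$ for $x\le4r^2$ and $h$ constant for $x\ge9r^2$. Put
$$
\varphi(\theta)=h(|S(\theta)-s^N|^2),
$$
extended by that constant away from $\mathcal O$. By (A.7), $\langle\nabla\varphi,\lambda_N\rangle\le0$ everywhere, and $\langle\nabla\varphi,\lambda_N\rangle\le-2c\varphi$ within distance $r$ of $\mathcal O$.

Since $\varphi\ge0$, Lemma 8 below shows that $\varphi(\theta_t)$ converges and that, on $\mathcal E_r$,
$$
\sum_t\gamma_{t+1}\varphi(\theta_t)<\infty . \tag{A.8}
$$
As $\Gamma_t\to\infty$, the limit of $\varphi(\theta_t)$ is zero on $\mathcal E_r$. This proves assertion 1.

In the notation of Lemma 8, we also have $\varphi(\theta_t)\le\varphi(\theta_0)+\sup_n|R_n^\varphi|$. If $\operatorname{dist}(\theta_0,\mathcal O)\le r/4$, then $\varphi(\theta_0)\le(3r/8)^2$. By Markov's inequality, $\sup_t\varphi(\theta_t)\le(r/2)^2$ with probability tending to one as $\bar\gamma\to0$. This event is contained in $\mathcal E_r$, which proves the last assertion.

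*Steady motion.* Apply Lemma 8 to the coordinate functions. This gives, almost surely,
$$
\sup_{n\ge t}\Big|\theta_n-\theta_t-\sum_{j=t}^{n-1}\gamma_{j+1}\lambda_N(\theta_j)\Big|\to0 .
$$
The field $\lambda_N$ is bounded and Lipschitz, and $|\theta_t-a_ts^N|\to0$ on $\mathcal E_r$. By Gronwall's inequality, the iterates follow the solution of $\dot\theta=\lambda_N(\theta)$ started at $a_ts^N$, uniformly on bounded intervals of accumulated step size. By equivariance, this solution is $u\mapsto a_t\exp(u\omega_N)s^N$. This proves the limit in assertion 2. If $\theta_t$ converged, that limit would force $\exp(u\omega_N)s^N=s^N$ for all $u\ge0$, and hence $\omega_N=0$.

Finally, assertion 2 gives $a_t^{-1}a_n-\exp\{(\Gamma_n-\Gamma_t)\omega_N\}\to0$, uniformly on the same windows. Therefore
$$
\psi_n-\psi_t-(\Gamma_n-\Gamma_t)\,d\psi(\omega_N)\to0\pmod{2\pi}.
$$
This expression is zero at $n=t$ and has vanishing increments in $n$, so it also tends to zero as a real number. Summing over consecutive windows proves assertion 3. ∎

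The stochastic approximation argument is contained in the following lemma.

**Lemma 8.** *Let Assumptions 1 and 2 hold. Consider PaRISian RML with $\lambda=\lambda_N$, or exact RML with $\lambda=\nabla\ell$. If $\varphi\in C^2(\mathbb R^d)$ has bounded gradient and Hessian, then*
$$
R_t^\varphi=\varphi(\theta_t)-\varphi(\theta_0)-\sum_{j<t}\gamma_{j+1}\langle\nabla\varphi,\lambda\rangle(\theta_j)
$$
*converges almost surely, and $\mathbb E\sup_t|R_t^\varphi|\le C(\bar\gamma+\bar\gamma^2)$. The constant may depend on $N$, $\tilde N$ and $\varphi$, but not on the step sizes. Moreover, $\theta_{t+1}-\theta_t\to0$ almost surely.*

*Proof.* Write $\theta_{t+1}=\theta_t+\gamma_{t+1}\zeta_{t+1}$. Let $\mathcal F_t$ be generated by the hidden states, the observations and the variables of the algorithm up to time $t$. We construct an adapted sequence $p_t$ such that $\zeta_t$ and $p_t$ are bounded in $L^2$ and
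$$
\mathbb E\big|\,\mathbb E[\zeta_{t+1}+p_{t+1}-p_t\mid\mathcal F_t]-\lambda(\theta_t)\big|\le C\gamma_{t+1}. \tag{A.9}
$$

*PaRISian RML.* In one step, $\operatorname{osc}\tau_t$ increases by at most $C$. If $\tilde N<\infty$, then with conditional probability at least $(\rho^2N)^{-N\tilde N}$ all backward draws equal $1$, in which case $\operatorname{osc}\tau_{t+1}\le C$. So $\operatorname{osc}\tau_t$ has a geometric tail, uniformly in $t$. If $\tilde N=\infty$, it is bounded by (A.1).

Put $K_\theta=\mathbf P_\theta\mathbf R_\theta H_\theta$ and $p_t=K_{\theta_t}(Z_t,\tau_t)$. Then
$$
\mathbf P_\theta(H_\theta+K_\theta)=\lambda_N(\theta)+K_\theta .
$$
Thus (A.9) would hold with zero error if $p_{t+1}$ were evaluated at $\theta_t$. By Lemma 7, evaluating it at $\theta_{t+1}$ changes it by at most $C\gamma_{t+1}(1+\operatorname{osc}\tau_{t+1})^2$. This proves (A.9).

*Exact RML.* By (A.1), $\operatorname{osc}T_t$ and $\zeta_t$ are bounded. Put $d_t=D_{\theta_t}(\check\pi_t,T_t;\beta_t)$, which is also bounded. Identity (A.2) and Lemma 9 give
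$$
\zeta_{t+1}=\nabla\log c_{t+1;\theta_t}+d_{t+1}-d_{t+2}+O(\gamma_{t+1}).
$$
Define
$$
p_t=\mathbb E[d_{t+1}\mid\mathcal F_t]+\sum_{k\ge1}\mathbb E\big[\nabla\log c_{t+k;\theta}-\nabla\ell(\theta)\mid\mathcal F_t\big]\Big|_{\theta=\theta_t}.
$$
The variable $c_{t+k;\theta}$ depends only on $Y_{t+k:\infty}$, and the hidden chain is uniformly ergodic. So the series and its $\theta$-derivative converge geometrically and uniformly. Substitution gives (A.9).

*Conclusion.* By (A.9),
$$
\zeta_{t+1}-\lambda(\theta_t)=m_{t+1}+p_t-p_{t+1}+e_t,
$$
where the $m_{t+1}$ are martingale differences bounded in $L^2$, and $\mathbb E|e_t|\le C\gamma_{t+1}$. Insert this in
$$
\varphi(\theta_{t+1})-\varphi(\theta_t)=\gamma_{t+1}\langle\nabla\varphi(\theta_t),\zeta_{t+1}\rangle+O(\gamma_{t+1}^2|\zeta_{t+1}|^2)
$$
and sum over $t$. There are three contributions.

- The martingale part converges, and its supremum has mean at most $C\bar\gamma$.
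- The terms with $e_t$ and the Taylor remainders have total expected modulus at most $C\bar\gamma^2$.
- Summation by parts turns the terms with $p_t-p_{t+1}$ into boundary terms $O(\gamma_{t+1}|p_t|)$ and a series whose terms have expected modulus at most $C(\gamma_t-\gamma_{t+1}+\gamma_t^2)$.

Since $\gamma_1\le\bar\gamma$ and $\mathbb E\sum_t\gamma_{t+1}^2(|p_t|^2+|\zeta_{t+1}|^2)\le C\bar\gamma^2$, all the assertions follow. ∎

### A.4. Proof of Theorem 4

The argument for the convergence of the shape in Section A.3 applies with $N=\infty$ and $s^\infty=\theta_*$. It gives the assertion about $\mathbb P(\mathcal E_r)$. It also shows that, on $\mathcal E_r$,
$$
\operatorname{dist}(\theta_t,\mathcal O)\to0,\qquad\sum_t\gamma_{t+1}\operatorname{dist}(\theta_t,\mathcal O)^2<\infty .
$$

Let $J(as)=a\theta_*$ be the nearest point of $\mathcal O$. For $s\in\mathsf S$, the derivative $DJ(s)$ vanishes on $\mathsf T^\perp$, which is the range of $\mathcal I$. Also $\nabla\ell(s)=-\mathcal I(s-\theta_*)+O(|s-\theta_*|^2)$. By equivariance,
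$$
|DJ(\theta)\nabla\ell(\theta)|\le C\operatorname{dist}(\theta,\mathcal O)^2 .
$$

The map $\theta-J(\theta)$ is bounded, with bounded derivatives, within distance $4r$ of $\mathcal O$. Multiplying it by an invariant cutoff, we can extend $J$ from the $r$-neighbourhood of $\mathcal O$ to a map on $\mathbb R^d$ with bounded first and second derivatives. Lemma 8, applied to its coordinates, shows that $J(\theta_t)$ converges on $\mathcal E_r$. Hence $\theta_t$ converges to a point of the closed set $\mathcal O$. ∎

### A.5. Proof of Theorem 5

*Nondegeneracy.* Only the last part of Assumption 3 needs proof. We have
$$
\mathbb E_\theta[Y_0^lY_1^k]=\tfrac12\varepsilon^2e^{-\sigma^2/2}\cos(u+\theta^l-\theta^k).
$$
Suppose that $v^\top\mathcal Iv=0$. Then the score of $Y_{0:n}$ in direction $v$ has variance $o(n)$, while $\sum_{t<n}Y_t^lY_{t+1}^k$ has variance $O(n)$. Their covariance, which is therefore $o(n)$, equals $n$ times the derivative of the displayed moment in direction $v$. That derivative must vanish:
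$$
(v^l-v^k)\sin(u+\theta_*^l-\theta_*^k)=0\qquad\text{for all }l,k .
$$
If $v^l\ne v^k$, the equations for $(l,k)$ and $(k,l)$ force $\sin2u=0$. So $v$ is a multiple of $\mathbf 1$, as required.

*A formula for the velocity.* Theorem 3 now applies, with $\psi(a)=a$ modulo $2\pi$. It gives the almost sure assertions, with $\omega=-\langle\alpha(\theta_*),\mathbf 1\rangle/(2L)$.

Let $p$ be the density of $\pi_{0;\theta_*}$, and let $\beta=\beta_{0;\theta_*}$, now normalised so that $\mu\beta=1$. Replacing $\theta_*$ by $\theta_*+a\mathbf 1$ replaces $p$ by $p(\cdot-a)$. So $\langle\eta_0,\mathbf 1\rangle$ has density $-p'$, and
$$
2L\omega=\mathbb E\,\frac{\mu(p'\beta^2)}{\mu(p\beta)^2}. \tag{A.10}
$$
This formula defines $\omega(\varepsilon)$ for all $\varepsilon\in(-1,1)$.

The functions $p$ and $\beta$ are the conditional densities of $X_0$ given $Y_{-\infty:-1}$ and given $Y_{0:\infty}$, respectively. These two blocks are independent given $X_0$. Their joint law therefore has density $\mu(p\beta)$ with respect to the product of their laws. Let $\mathbb E_\otimes$ denote expectation under this product, and put $\tilde p=p-1$ and $\tilde\beta=\beta-1$.

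Since $\mathbb Ep\equiv1$, we have $\mathbb E_\otimes\,\mu(p'\beta^2)=0$. Also $\mu(p\beta)=1+\mu(\tilde p\tilde\beta)$. Hence
$$
2L\omega=\mathbb E_\otimes\frac{\mu(p'\beta^2)}{1+\mu(\tilde p\tilde\beta)}
=-\mathbb E_\otimes\frac{\mu(p'\beta^2)\,\mu(\tilde p\tilde\beta)}{1+\mu(\tilde p\tilde\beta)}. \tag{A.11}
$$

*Weak sensors.* Put $z=e^{\mathrm iu-\sigma^2/2}$ and $S_t=\sum_lY_t^le^{-\mathrm i\theta_*^l}$. Then
$$
2^Lg_t(x)=1+\varepsilon\operatorname{Re}(S_te^{\mathrm ix})+O(\varepsilon^2).
$$
The kernel $\mathbf Q$ multiplies $e^{\mathrm ix}$ by $z$, and its adjoint multiplies it by $\bar z$.

The proof of Lemma 9, with $\varepsilon$ as the parameter, bounds the second $\varepsilon$-derivatives of $p$ and $\beta$ near $\varepsilon=0$, uniformly in the observations. Linearising the two recursions at $\varepsilon=0$ therefore gives
$$
\tilde p=\varepsilon\operatorname{Re}(Ae^{\mathrm ix})+O(\varepsilon^2),\qquad A=\sum_{k\ge1}\bar z^kS_{-k},
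$$
$$
\tilde\beta=\varepsilon\operatorname{Re}(Be^{\mathrm ix})+O(\varepsilon^2),\qquad B=\sum_{k\ge0}z^kS_k .
$$
The first expansion can be differentiated in $x$, because $p$ is the convolution of the previous filter density with a smooth function. Consequently,
$$
\mu(p'\beta^2)=-\varepsilon^2\operatorname{Im}(A\bar B)+O(\varepsilon^3),\qquad
\mu(\tilde p\tilde\beta)=\tfrac12\varepsilon^2\operatorname{Re}(A\bar B)+O(\varepsilon^3).
$$

Under $\mathbb E_\otimes$, the variables $A$ and $B$ are independent. Moreover, $\mathbb E[S_jS_k]=\bar m\,1_{\{j=k\}}+O(\varepsilon^2)$, uniformly in $j$ and $k$. So (A.11) becomes
$$
2L\omega=\frac{\varepsilon^4}4\operatorname{Im}\big(\mathbb E[A^2]\,\overline{\mathbb E[B^2]}\big)+O(\varepsilon^5)
=\frac{\varepsilon^4|m|^2}4\operatorname{Im}\frac{\bar z^2}{(1-\bar z^2)^2}+O(\varepsilon^5).
$$
Finally,
$$
\operatorname{Im}\frac{\bar z^2}{(1-\bar z^2)^2}=\frac{(1-|z|^4)\operatorname{Im}\bar z^2}{|1-z^2|^4}
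=-\frac{\sinh(\sigma^2)\sin2u}{2\{\cosh(\sigma^2)-\cos2u\}^2},
$$
which gives (4.1).

*Analyticity.* We use the complexification method of Han and Marcus [9]. Fix $\varepsilon_0\in(-1,1)$. Let $F_n(\varepsilon,y_{-n:n})$ be the integrand in (A.10) when the two recursions use only $y_{-n:n}$ and start from constant functions.

Allow complex functions in the maps $\mathcal T$ of Appendix B. Let $\mathcal U$ be the convex set of functions within distance $\delta$ of a real function in the oscillation norm. Take $\delta$ small, and take $\varepsilon$ complex with $|\varepsilon-\varepsilon_0|\le\delta'\le\delta$. The maps are then holomorphic on $\mathcal U$. Their derivatives in $f$ are within $O(\delta)$ of the real ones, and so have norm at most some $\varrho'<1$. If $\delta'$ is so small that $\varrho'\delta+C\delta'\le\delta$, the maps send $\mathcal U$ into itself.

The integrand is a Lipschitz holomorphic function of the log-predictor at time $-1$ and of $\log\beta_0$. It follows that $F_n$ is holomorphic in $\varepsilon$, and $|F_{n+1}-F_n|\le C\varrho'^{\,n}$.

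The probabilities of the words $y_{-n:n}$ are polynomials in $\varepsilon$, whose moduli sum to at most $(1+C\delta')^{2n+1}$. After decreasing $\delta'$, the series
$$
2L\omega=\mathbb EF_1+\sum_{n\ge1}\mathbb E[F_{n+1}-F_n]
$$
therefore extends to a uniformly convergent series of holomorphic functions on the disc. Thus $\omega$ is analytic on $(-1,1)$. By (4.1) it is not identically zero, so its zeros are isolated. ∎

### A.6. Proof of Corollary 6

The additional factor in the emission density does not depend on $x$. It leaves the weights unchanged and shifts all the $\tau_t^i$ by the same amount. Its only effect on (2.4) is to add $k\sin(Y_{t+1}^0-\theta_t)$. The mean field of the enlarged model is therefore
$$
\lambda(\theta)=\omega_N-\kappa\sin(\theta-\theta_*).
$$

Suppose that $\kappa<|\omega_N|$. Apply Lemma 8 with $\varphi'=1/\lambda$. It shows that $\varphi(\theta_t)-\Gamma_t$ converges. The mean of $\varphi'$ over a period is $\operatorname{sgn}(\omega_N)(\omega_N^2-\kappa^2)^{-1/2}$, and assertion 1 follows.

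Suppose that $\kappa>|\omega_N|$. Then $\lambda$ takes both signs, so there is a smooth, positive, periodic $h$ with $\int_0^{2\pi}h\lambda=0$. Let $\varphi$ be a primitive of $h\lambda$. It is periodic, so Lemma 8 shows that $\varphi(\theta_t)$ converges and that $\sum_t\gamma_{t+1}\lambda(\theta_t)^2<\infty$.

The increments of $\theta_t$ tend to zero, and the periodic function $\varphi$ is not constant on any interval. Hence $\theta_t$ can neither cross a fixed interval infinitely often nor escape to infinity. It therefore converges, and the summability shows that its limit is a zero of $\lambda$. This proves assertion 2.

The same argument, with $\omega_N$ replaced by $0$, applies to exact RML. ∎

## Appendix B: Forgetting

Results of the following kind are classical [4, 8]. We include a proof because Section A.5 uses the same construction.

**Lemma 9.** *Let Assumption 1 hold. Uniformly in $\theta$ and in the observations, the following statements are true.*

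1. *The limits $\pi_{t;\theta}$ and $\beta_{t;\theta}$ exist, and $\rho^{-2}\le\beta_{t;\theta}\le\rho^2$.*
2. *Every $\theta$-derivative of positive order of the log-density of $\pi_{t;\theta}$, of $\log\beta_{t;\theta}$ and of $\log c_{t;\theta}$ is bounded.*
3. *The finite-horizon versions of these functions satisfy the same bounds. They converge exponentially fast, together with each of their derivatives.*

*Moreover, $\ell(\theta)=\mathbb E\log(c_{0;\theta}/c_{0;\theta_*})$ and $\nabla\ell(\theta_*)=0$. When $X_0$ has its true law, $\mathcal I$ is the limit of $1/n$ times the Fisher information in $Y_{0:n-1}$.*

*Proof.* The bounds on $\beta$ follow directly from the ratio conditions in Assumption 1. For the rest, use the local form of the model. Up to additive constants, the recursions for the log-predictor and for the logarithm of the backward function both have the form
$$
(\mathcal T_\theta f)(x)=\log\int\exp\{k_\theta(x,x')+f(x')\}\,\mu(dx'),
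$$
where $k_\theta$ depends on one observation and is bounded together with its derivatives.

Regard $\mathcal T_\theta$ as a map on bounded functions modulo constants, with the oscillation norm. It has bounded range. Its derivatives in $(\theta,f)$ are sums of cumulants of bounded functions, and are therefore bounded. Its derivative in $f$ is a Markov kernel with a uniform Doeblin minorisation, and so has norm at most some $\varrho_0<1$. Thus each recursion is a uniform contraction.

Differentiating a recursion $j$ times in $\theta$ gives a linear recursion for $\nabla^jf$. Its linear part is this same contraction, and its forcing term is a locally Lipschitz function of the lower derivatives. Induction on $j$ gives boundedness and exponential forgetting of every derivative. The normalising constants are smooth functions of $(\theta,f)$. This proves assertions 1–3.

Now start the model from a fixed law $\pi^\circ$, and let $\pi^\circ_{n;\theta}$ be the resulting predictor. Iterating (2.1) gives
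$$
L_\theta(Y_{0:n-1})=\frac{\pi^\circ\beta_{0;\theta}}{\pi^\circ_{n;\theta}\beta_{n;\theta}}\prod_{t<n}c_{t;\theta}.
$$
The logarithm of the first factor is bounded together with its derivatives, which gives the formula for $\ell$. Finally, take $\pi^\circ$ to be the true law of $X_0$. At $\theta_*$ the score has mean zero, and its covariance equals minus the mean Hessian of the log-likelihood. Dividing by $n$ and letting $n\to\infty$ proves the remaining assertions. ∎
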